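# The exact rate at which partitioning closes the duality gap of a generic bilinear program

Claude

*Autonomous unpublished manuscript*

Ben-Tal, Eiger and Gershovitz showed that, under a dual Slater condition, the duality gap of a partially linear program can be brought below any $\varepsilon>0$ by partitioning the polytope of complicating variables. We determine the least number of cells this takes, up to constant factors depending on the instance. The result covers every feasible bilinear program that satisfies their condition and whose data lie outside a set of measure zero. Either a finite partition removes the gap, or the number is $\Theta(\log(1/\varepsilon))$, or it is $\Theta(\varepsilon^{-\kappa/2})$, where the integer $\kappa$ is given by a rank formula. The upper bounds are attained by branching on hyperplanes, and the lower bounds hold for cells of any shape. The formula for the exponent extends to generic affine perturbations of any semialgebraic $C^2$ constraint matrix.

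*Key words:* Global optimization, duality gap, bilinear programming, branch and bound, cluster problem, generic properties.

## Introduction

Pooling, blending and network design models lead to programs that become linear once a few variables are fixed:

$$(\mathrm{PL})\qquad v=\min_{q,x}\{c^\top x:\ A(q)x\le b,\ x\ge0,\ q\in Q\}.$$

Here $Q\subset\mathbb R^p$ is a polytope and $A(q)$ is an $m\times n$ matrix. The problem is *bilinear* if $A$ is affine. When $q$ is restricted to a set $P\subset Q$, the Lagrangian dual has the value

$$D(P)=\sup\{-b^\top y:\ y\ge0,\ A(q)^\top y+c\ge0\ \ \forall q\in P\}.\tag{1}$$

A *partition* is a finite family of sets $Q_i$, called *cells*, whose union is $Q$. Its *gap* is $v-\min_iD(Q_i)\ge0$. A *tree partition* is obtained from $Q$ by repeatedly cutting one cell with a hyperplane. We study

$$N(\varepsilon)=\text{the least number of cells in a partition with gap smaller than }\varepsilon .$$

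A branch and bound method that relies only on the bounds (1) needs at least $N(\varepsilon)$ leaves.

The main theorem of Ben-Tal, Eiger and Gershovitz [1, Theorem 2] states that $N(\varepsilon)$ is finite if $A$ is continuous and the dual Slater condition (A2) below holds. We find its exact order. For almost all feasible bilinear programs satisfying (A2), either some finite partition has gap zero, or

$$N(\varepsilon)=\Theta(\log(1/\varepsilon)),\qquad\text{or}\qquad N(\varepsilon)=\Theta(\varepsilon^{-\kappa/2})\ \text{ with }\ 1\le\kappa\le\min\{p,m-1,n-1\}.$$

The case that occurs is read off at the minimizer $(q^*,x^*)$. The linear program at $q^*$ may have many dual solutions, of which generically just one is a Karush–Kuhn–Tucker (KKT) multiplier of (PL). In Section 1 we assign a rank to every dual solution. After a normalization, $\kappa$ is the least $k$ such that the KKT multiplier is a convex combination of dual solutions, or their recession directions, of rank at most $k$.

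Sections 2–4 give upper and lower bounds for individual instances. In Section 5 we prove that they match for almost all data, and we also treat nonlinear $A$. Section 6 exhibits, for every $d$, an open set of bilinear programs with $N(\varepsilon)=\Theta(\varepsilon^{-1/2})$ on which rectangular partitions need $\Omega(\varepsilon^{-d/2})$ cells.

All constants depend on the instance. Our partitions are built from the minimizer, so the results concern the best possible tree and do not give a branching rule that finds it. We need more smoothness than [1], and some exceptional data must be excluded (Example 3).

The convergence theorem of [1] was extended to wider classes of problems by Dür and Horst [6], Thoai [14] and Tuy [15]. Kannan and Barton [9] proved first-order convergence of reduced-space dual bounds, and second-order convergence under a separability assumption. In [8], following Du and Kearfott [5], they estimated the number of boxes near a constrained minimizer and gave conditions under which first-order bounds mitigate clustering. The partitioning problem is also a case of finite adaptability in robust optimization [3, 10]. There Rezaei, Wei and Han [12] obtained a rate which, for Lipschitz $A$ and multipliers confined to a compact set, gives $N(\varepsilon)=O(\varepsilon^{-p})$. These estimates are upper bounds derived from the diameters of the cells. For generic data our exponent is at most $p/2$, and no choice of cells improves it.

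We borrow three devices: parabolic arcs from second-order optimality theory [2], the counting of cells around a minimizer from [5, 8], and the use of Sard's theorem to prove generic nondegeneracy [13]. Branching in few directions is familiar for problems with a global low-rank structure [11]. Here the rank is local and depends on the multiplier chosen.

## 1. Ranking the dual solutions

We make the following assumptions.

**(A1)** $Q\subset\mathbb R^p$, $p\ge1$, is a polytope with nonempty interior, $A$ is $C^2$ on a neighborhood of $Q$, and (PL) is feasible.

**(A2)** For every $q\in Q$ there is $y\ge0$ with $A(q)^\top y+c>0$.

Condition (A2) is the Slater condition of [1]. We write $\mathbf 1$ for a vector of ones.

**Lemma 1.** (i) *Condition* (A2) *persists under small changes of $b$, $c$ and of $A$ in the uniform norm, and the feasible points with cost at most a given number remain uniformly bounded. In particular,* (PL) *has a minimizer.*

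(ii) *If a compact set $P\subset Q$ contains no optimal $q$, there is $\delta>0$ such that $D(P')>v$ for every $P'\subset P$ of diameter at most $\delta$.*

**Proof.** (i) By compactness there are $\delta>0$ and finitely many $y^i\ge0$ such that each $q\in Q$ satisfies $A(q)^\top y^i+c\ge2\delta\mathbf 1$ for some $i$. For nearby data this holds with $\delta$ in place of $2\delta$. A feasible point then satisfies $\delta\mathbf 1^\top x\le c^\top x+b^\top y^i$.

(ii) At $\bar q\in P$, linear programming duality gives a dual feasible $y$ with $-b^\top y>v$. After a small move towards the vector in (A2), $y$ is dual feasible for all $q$ near $\bar q$. Take $\delta$ smaller than a Lebesgue number of the resulting cover of $P$. □

Until the end of Section 4 we impose two more conditions, (A3) and (A4). Section 5 shows that they hold for almost all instances that have a duality gap.

**(A3)** (PL) has a unique minimizer $(q^*,x^*)$.

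Let $I$ be the set of active rows of $A(q^*)x^*\le b$, and let $J$ be the support of $x^*$. Then $J\ne\emptyset$, since otherwise every $q$ would be optimal. Write $A^*=A(q^*)$, and let $A'[u]$ and $A''[u,u]$ be the directional derivatives of $A$ at $q^*$.

For $\lambda=(\lambda_0,y)\in\mathbb R^{1+m}$ put $r(q,\lambda)=\lambda_0c+A(q)^\top y$. With $\Delta$ the unit simplex of $\mathbb R^{1+m}$, define

$$L=\{\lambda:\ y_i=0\ (i\notin I),\ r_J(q^*,\lambda)=0\},\qquad \Lambda=\{\lambda\in L\cap\Delta:\ r(q^*,\lambda)\ge0\}.$$

The polytope $\Lambda$ consists of the normalized dual solutions of the linear program at $q^*$ (those with $\lambda_0>0$) and their recession directions (those with $\lambda_0=0$). On $L$ we have $\lambda_0v+b^\top y=0$.

Since $x^*$ is the only solution of that linear program, $A^*_{IJ}$ has independent columns. Moreover, the Goldman–Tucker theorem on strictly complementary solutions [7] gives $\hat\lambda\in\Lambda$ with

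$$\hat\lambda_0>0,\qquad\hat y_I>0,\qquad r_j(q^*,\hat\lambda)>0\quad(j\notin J).\tag{2}$$

In particular, $\Lambda$ spans $L$.

Let $K$ be the tangent cone of $Q$ at $q^*$, and put

$$g(\lambda,u)=y^\top A'[u]x^*,\qquad T=\{u\in K:\ g(\lambda,u)\le0\ \ \forall\lambda\in\Lambda\}.$$

**(A4)** The critical cone $T$ is a linear subspace.

Then $K=T+W$ with $W=K\cap T^\perp$, and $g$ vanishes on $L\times T$. Taking $\lambda_0=0$ shows that, for $t\in T$, the vector $(A'[t]x^*)_I$ lies in the range of $A^*_{IJ}$. Hence there is a unique $z(t)\in\mathbb R^n$, supported on $J$ and linear in $t$, with

$$(A^*z(t)+A'[t]x^*)_I=0,\qquad c^\top z(t)=0.\tag{3}$$

The second equation follows on multiplying the first by $\hat y_I$.

For any $\lambda$, define the linear map

$$H(\lambda):T\to\mathbb R^J,\qquad H(\lambda)t=(A'[t]^\top y)_J .$$

The *rank* of $\lambda$ is the rank of $H(\lambda)$. Let $\Lambda_k$ be the compact set of elements of $\Lambda$ of rank at most $k$. For $\lambda\in L$ the range of $H(\lambda)$ is orthogonal to $x^*_J$. Since $|J|\le|I|$,

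$$\operatorname{rank}H(\lambda)\le\min\{\dim T,|J|-1\}\le\min\{p,m-1,n-1\}.\tag{4}$$

We shall examine $Q$ along the arcs

$$q_\rho(t,w)=q^*+\rho t+\rho^2w,\qquad t\in T,\ w\in W,$$

which lie in $Q$ for bounded $(t,w)$ and small $\rho$. Let $|t|$ and $|w|$ be the maximum norms in fixed orthonormal bases of $T$ and $T^\perp$. For $(\alpha,t,w)\in\mathbb R_+\times T\times W$ put

$$h(t,w)=A'[w]x^*+A'[t]z(t)+\tfrac12A''[t,t]x^*,$$

$$\Psi(\lambda;\alpha,t,w)=\lambda_0\alpha+y^\top h(t,w),\qquad\sigma(\alpha,t,w)=\max\{\alpha,|t|^2,|w|\},$$

and

$$\mu_k=\min_{\sigma(\alpha,t,w)=1}\ \max_{\lambda\in\Lambda_k}\Psi(\lambda;\alpha,t,w),$$

with $\mu_k=-\infty$ if $\Lambda_k$ is empty. The inequality $\mu_k>0$ is a second-order sufficient condition in which only multipliers of rank at most $k$ may be used. Both $\Psi$ and $\sigma$ are multiplied by $s^2$ under $(\alpha,t,w)\mapsto(s^2\alpha,st,s^2w)$. Therefore, if $\Lambda_k\neq\emptyset$,

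$$\max_{\lambda\in\Lambda_k}\Psi(\lambda;\alpha,t,w)\ge\mu_k\,\sigma(\alpha,t,w).\tag{5}$$

The next identity underlies both the upper and the lower bounds.

**Lemma 2.** *Let $q=q_\rho(t,w)$ and $x=x^*+\rho z(t)$. As $\rho\to0$, uniformly for bounded $(t,w,\lambda)$,*

$$\lambda_0v+b^\top y=x_J^\top r_J(q,\lambda)+\sum_{i\notin I}y_i\,(b-A(q)x)_i-\rho^2y_I^\top h_I(t,w)+o(\rho^2).$$

**Proof.** By (3), $c^\top x=v$. So the left side equals $x^\top r(q,\lambda)+y^\top(b-A(q)x)$. The vector $x$ is supported on $J$. Taylor's formula and (3) give $(A(q)x-b)_I=\rho^2h_I(t,w)+o(\rho^2)$. □

## 2. Constructing the partition

We first show that, at distance $\rho$ from $q^*$, a cell may have length of order $\rho$ along the kernel of $H(\lambda)$, provided its width in the remaining directions is of order $\rho^2$.

**Lemma 3.** *For every $\gamma>0$ there are $\theta,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, $\sigma(\alpha,t_0,w_0)\le1$, $\lambda\in\Lambda$ and $\Psi(\lambda;\alpha,t_0,w_0)\ge\gamma$. Let $P$ be the set of points $q_\rho(t,w)\in Q$ with*

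$$|t-t_0|\le\theta,\qquad|w-w_0|\le\theta,\qquad\|H(\lambda)(t-t_0)\|\le\theta\rho .$$

*Then $D(P)\ge v-\alpha\rho^2$.*

**Proof.** Put $q_0=q_\rho(t_0,w_0)$ and $\beta=\gamma/(2\,\mathbf 1^\top x^*)$. We choose a constant $R$, then $\theta\le1$, and then $\rho_0\le1/R$.

For small $\rho$, the matrix $A_{IJ}(q_0)^\top$ has a uniformly bounded right inverse. Also $r_J(q_0,\lambda+R\rho\hat\lambda)=O(\rho)$, with a constant independent of $R$, because $\lambda+R\rho\hat\lambda$ is a bounded element of $L$. Hence there is $\eta=O(\rho)$, supported on $I$, such that

$$\lambda'=\lambda+R\rho\hat\lambda+(0,\eta)\quad\text{satisfies}\quad r_J(q_0,\lambda')=\beta\rho^2\mathbf 1 .$$

For $i\in I$, $j\notin J$ and $q\in P$ we have

$$y'_i\ge R\rho\,\hat y_i-C\rho,\qquad r_j(q,\lambda')\ge R\rho\,r_j(q^*,\hat\lambda)-C\rho,$$

with $C$ independent of $R$. By (2) we can fix $R$ so that the right sides are nonnegative. Thus $\lambda'\ge0$ and $\lambda'_0>0$.

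Let $q=q_\rho(t,w)\in P$. Then $q-q_0=O(\theta\rho)$ and $y'-y=O(\rho)$. On the segment $[q_0,q]$ the derivative of $A$ differs from $A'$ by $O(\rho)$. Consequently

$$r_J(q,\lambda')-r_J(q_0,\lambda')=\rho H(\lambda)(t-t_0)+O(\theta\rho^2)=O(\theta\rho^2),$$

with constants independent of $\theta$. For small $\theta$ this gives $r_J(q,\lambda')\ge0$. So $y'/\lambda'_0$ is feasible in (1).

Finally, Lemma 2 at $q_0$ yields

$$\lambda'_0v+b^\top y'=\rho^2\bigl(\tfrac\gamma2-y^\top h(t_0,w_0)+o(1)\bigr)\le\rho^2\bigl(\lambda_0\alpha-\tfrac\gamma2+o(1)\bigr)\le\lambda'_0\alpha\rho^2$$

when $\rho_0$ is small. Divide by $\lambda_0'$. □

**Theorem 1.** *Assume* (A1)–(A4) *and $\mu_k>0$. As $\varepsilon\to0$, there are tree partitions with gap smaller than $\varepsilon$ that have $O(\varepsilon^{-k/2})$ cells if $k\ge1$, and $O(\log(1/\varepsilon))$ cells if $k=0$.*

**Proof.** Apply Lemma 3 with $\gamma=\mu_k/8$. Decrease $\theta$ so that, for $\lambda\in\Lambda$ and within $|t|,|w|\le1$, moving $t$ and $w$ by at most $\theta$ changes $\Psi$ by at most $\gamma$. Let $\rho_l=2^{-l}\rho_0$, and let $\ell$ be the first index with $\rho_\ell^2<\varepsilon$. Consider the nested boxes

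$$B_l=\{q^*+\rho_lt+\rho_l^2w:\ t\in T,\ w\in T^\perp,\ |t|\le1,\ |w|\le1\}.$$

Cut $Q$ along the facets of $B_0$, one at a time, always continuing with the piece that contains $q^*$. Do the same with $B_1,\dots,B_\ell$. This produces:

- at most $2p$ outer polytopes, which do not contain $q^*$;
- for each $l<\ell$, at most $2p$ polytopes of *level* $l$, contained in $B_l\setminus\operatorname{int}B_{l+1}$;
- the polytope $Q\cap B_\ell$, of level $\ell$.

By Lemma 1(ii), a grid independent of $\varepsilon$ cuts the outer polytopes into cells with $D>v$.

Write the points of a polytope of level $l$ as $q_{\rho_l}(t,w)$. Set $\alpha=0$ if $l<\ell$ and $\alpha=1$ if $l=\ell$. Then $\frac14\le\sigma(\alpha,t,w)\le1$. A grid of mesh $\theta$ in $(t,w)$ cuts the polytope into $O(1)$ pieces. By (5) and the choice of $\theta$, each piece has one $\lambda\in\Lambda_k$ with $\Psi(\lambda;\alpha,t,w)\ge\gamma$ at all of its points.

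Choose an orthonormal basis $\{a_i\}$ of the orthogonal complement of $\ker H(\lambda)$ in $T$. It has at most $k$ elements, and $\|H(\lambda)t\|\le C\max_i|a_i^\top t|$ with $C$ independent of $\lambda$. The hyperplanes $a_i^\top t\in(\theta\rho_l/C)\mathbb Z$ cut the piece into $O(\rho_l^{-k})$ cells. Lemma 3, applied at any point of such a cell, gives $D\ge v-\alpha\rho_l^2>v-\varepsilon$.

The total number of cells is $O\bigl(\sum_{l\le\ell}\rho_l^{-k}\bigr)$, and $\rho_\ell^2\ge\varepsilon/4$ for small $\varepsilon$. □

## 3. Bounding the number of cells from below

Call $\lambda\in\Delta$ an *$\varepsilon$-certificate* for $q$ if

$$r(q,\lambda)\ge0,\qquad\lambda_0v+b^\top y\le\lambda_0\varepsilon .$$

In a partition with gap smaller than $\varepsilon$, the points of each cell share an $\varepsilon$-certificate.

**Lemma 4.** *Let $(t,w)$ range over a compact subset of $T\times W$. There is $C$ such that, for small $\rho$, every $\rho^2$-certificate $\lambda$ for $q=q_\rho(t,w)$ satisfies*

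$$0\le r_J(q,\lambda)\le C\rho^2\mathbf 1.\tag{6}$$

*If such triples $(\lambda,t,w)$ converge to $(\bar\lambda,\bar t,\bar w)$ along a sequence $\rho\to0$, then $\bar\lambda\in\Lambda$ and $\Psi(\bar\lambda;1,\bar t,\bar w)\ge0$.*

**Proof.** By Lemma 2,

$$x_J^\top r_J(q,\lambda)+\sum_{i\notin I}y_i(b-A(q)x)_i\le\rho^2\bigl(\lambda_0+y_I^\top h_I(t,w)+o(1)\bigr).$$

The weights $x_j$ $(j\in J)$ and $(b-A(q)x)_i$ $(i\notin I)$ are bounded below by a positive constant. This gives (6) and $y_i=O(\rho^2)$ for $i\notin I$, so $\bar\lambda\in\Lambda$. The left side is nonnegative. Dividing by $\rho^2$ and passing to the limit gives the last claim. □

**Theorem 2.** *Assume* (A1)–(A4) *and $\mu_k<0$. Then $N(\varepsilon)=\Omega(\varepsilon^{-(k+1)/2})$.*

**Proof.** There is a point $(\alpha,t_0,w_0)$ at which $\Psi(\lambda;\cdot)<0$ for all $\lambda\in\Lambda_k$. By increasing $\alpha$ slightly and rescaling, we may take $\alpha=1$. Since $\Lambda_k$ is compact, there is a closed ball $U\subset T$ around $t_0$ with

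$$\Psi(\lambda;1,t,w_0)<0\qquad(\lambda\in\Lambda_k,\ t\in U).$$

Let $\varepsilon=\rho^2$, and consider the $\varepsilon$-certificates of the points $q_\rho(t,w_0)$, $t\in U$. By Lemma 4, all their limit points as $\rho\to0$ lie in $\Lambda\setminus\Lambda_k$. Hence there is $\delta>0$ such that, for small $\rho$, each of these certificates $\lambda$ has at least $k+1$ singular values of $H(\lambda)$ exceeding $\delta$.

Suppose that $\lambda$ certifies both $q=q_\rho(t,w_0)$ and $q'=q_\rho(t',w_0)$. By Taylor's formula and (6),

$$\rho H(\lambda)(t-t')=r_J(q,\lambda)-r_J(q',\lambda)+O(\rho^2)=O(\rho^2).$$

So the set of $t\in U$ served by one certificate has width $O(\rho)$ in $k+1$ orthogonal directions. Its volume in $T$ is $O(\rho^{k+1})$. Covering $U$ takes $\Omega(\rho^{-k-1})$ such sets. □

## 4. Eliminating the gap

Suppose now that $T=\{0\}$. Let $J'$ be the set of $j\in J$ for which the $j$th column of $A$ is not constant on $Q$. It is nonempty by (A3). Put

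$$\nu=\min_{w\in K,\ |w|=1}\ \max_{\lambda\in\Lambda}\ \min_{j\in J'}\ (A'[w]^\top y)_j .$$

**Theorem 3.** *Assume* (A1)–(A3) *and $T=\{0\}$. If $\nu>0$, some tree partition has gap zero. If $\nu<0$, then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$, and tree partitions attain this order.*

**Proof.** Let $\nu>0$, and take $w\in K$ with $|w|=1$. Move a maximizing $\lambda$ slightly towards $\hat\lambda$. We obtain $\lambda\in\Lambda$ with

$$\lambda_0>0,\qquad r_j(q^*,\lambda)>0\quad(j\notin J),\qquad(A'[w]^\top y)_j>0\quad(j\in J').$$

For $j\in J\setminus J'$, the function $r_j(\cdot,\lambda)$ vanishes on $Q$. Hence $y/\lambda_0$, whose dual value is $v$, is feasible at $q^*+sw'$ for all $w'\in K$ near $w$ and all small $s\ge0$.

By compactness there are $s_0,\delta>0$ such that $D\ge v$ on every set $\{q^*+sw: 0\le s\le s_0,\ w\in U\}$, where $U$ is a set of unit vectors of $K$ with diameter at most $\delta$. Cut out the cube of radius $s_0$ around $q^*$. Finitely many hyperplanes through $q^*$ divide its intersection with $Q$ into sets of this kind. Lemma 1(ii) handles the rest of $Q$.

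Now let $\nu<0$. We have $\Lambda_0=\Lambda$. If $w\in K\setminus\{0\}$, then $g(\lambda,w)>0$ for some $\lambda\in\Lambda$, because $T=\{0\}$. Also $\Psi(\hat\lambda;1,0,0)>0$. Thus $\mu_0>0$, and Theorem 1 gives the upper bound.

For the lower bound, let $w$ attain the minimum defining $\nu$, and put $q(s)=q^*+sw$. Let $\lambda$ be an $\varepsilon$-certificate for $q(s)$, where $\varepsilon\le s\le s_0$. Apply Lemma 4 with $\rho^2=s$. It shows that $r_J(q(s),\lambda)\le Cs\mathbf 1$, and that $\lambda$ is as close to $\Lambda$ as we wish if $s_0$ is small. So for a small fixed $s_0$ there is $j\in J'$ such that $r_j(q(\cdot),\lambda)$ has derivative at most $\nu/2$ on $[0,s_0]$.

If $\lambda$ also certifies $q(s')$, where $s\le s'\le s_0$, then $0\le Cs+\nu(s'-s)/2$. Hence $s'/s\le1+2C/|\nu|$. Covering $[\varepsilon,s_0]$ therefore takes $\Omega(\log(1/\varepsilon))$ certificates. □

**Example 1.** Consider the Haverly pooling problem of [1, Example 1]. With $q=q_1\in[0,1]$ and the two profit equations written as inequalities, it minimizes $-x_1-x_2$ over $x\ge0$ subject to

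$$\begin{aligned}
&x_1+(7-10q)x_3+x_5\le0, && x_2+(1-10q)x_4-5x_6\le0,\\
&x_3+x_5\le100, && x_4+x_6\le200,\\
&(2q-1.5)x_3-0.5x_5\le0, && (2q-0.5)x_4+0.5x_6\le0 .
\end{aligned}$$

Number the rows from left to right, line by line. Then (A2) holds with $y=(2,2,20,20,0,0)$. The profit $x_1$ vanishes for $q\le0.7$ and never exceeds $300$. The profit $x_2$ vanishes for $q>\frac14$ and is at most $400(1-2.5q)/(1-2q)$ otherwise. The unique minimizer is $q^*=0$, $x^*=(0,400,0,100,0,100)$, so $J'=\{4\}$.

The dual solution $y=(1,1,0,2,0,6)$ has $(A'[1]^\top y)_4=2$. Thus $T=\{0\}$ and $\nu>0$. Theorem 3 accounts for the exact closure of the gap computed in [1].

## 5. Determining the exact rate

Fix $Q$ and a semialgebraic $C^2$ matrix function $\bar A$ on a neighborhood of $Q$. Consider the problems with

$$A(q)=\bar A(q)+A_0+\sum_{l=1}^pq_lA_l .$$

Their *data* $\omega=(A_0,\dots,A_p,b,c)$ range over a Euclidean space $\mathcal D$. The choice $\bar A=0$ gives all bilinear problems of the given size.

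We use the following facts from [4]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Projections do not increase dimension, and $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for nonempty semialgebraic $Z$. The domain of a semialgebraic map splits into finitely many analytic manifolds on which the map is analytic. Consequently a semialgebraic function on an open set is differentiable almost everywhere and, by Sard's theorem, the critical values of a semialgebraic $C^1$ map form a null set.

For a face $F$ of $Q$, let $E_F$ be the linear space parallel to $F$. Given $F$ and index sets $I,J$, consider the square system

$$(A(q)x-b)_I=0,\qquad(A(q)^\top y+c)_J=0,\qquad\nabla_q\bigl(y^\top A(q)x\bigr)\perp E_F .\tag{7}$$

Its unknowns are $q\in\operatorname{ri}F$, a vector $x\ne0$ vanishing off $J$, and a vector $y\ne0$ vanishing off $I$.

Let $(q^*,x^*)$ be any minimizer with $c_J\ne0$. Define $I,J,L,\Lambda,K,g$ as in Section 1, and let $F$ be the face with $q^*\in\operatorname{ri}F$. The Fritz John conditions give $\lambda^*\in\Lambda$ with $g(\lambda^*,\cdot)\ge0$ on $K$, and hence $g(\lambda^*,\cdot)=0$ on $E_F$. We need three standard nondegeneracy conditions.

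**(R1)** The map $(q,x_J)\mapsto A_{IJ}(q)x_J$ on $\operatorname{ri}F\times\mathbb R^J$ has a surjective derivative at the minimizer.

Equivalently, no nonzero $\lambda\in L$ has both $\lambda_0=0$ and $g(\lambda,\cdot)=0$ on $E_F$. Under (R1), therefore, $\lambda^*_0>0$ and

$$\{\lambda\in L:\ g(\lambda,\cdot)=0\text{ on }E_F\}=\mathbb R\lambda^*.\tag{8}$$

Write $\lambda^*=\lambda_0^*(1,y^*)$. Then $y^*$ is the unique KKT multiplier. It is nonzero because $c_J\ne0$, and $(q^*,x^*,y^*)$ solves (7).

**(R2)** $y^*_I>0$, $\ r_j(q^*,\lambda^*)>0$ for $j\notin J$, and $g(\lambda^*,u)>0$ for $u\in K\setminus E_F$.

**(R3)** The Jacobian of (7) at $(q^*,x^*,y^*)$ is nonsingular.

Given (R1), condition (R3) says that the Hessian of the Lagrangian is nondegenerate on the tangent space of the *active manifold* $\{(q,x_J)\in\operatorname{ri}F\times\mathbb R^J: A_{IJ}(q)x_J=b_I\}$.

We call $\omega$ *regular* if (A1)–(A3) hold, $c_J\neq0$, (R1)–(R3) hold, and no column of $A$ is constant on $Q$. For regular data, once (A4) has been verified in Lemma 5, we define

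$$\kappa=\min\{k:\ \lambda^*\in\operatorname{conv}\Lambda_k\}.\tag{9}$$

**Lemma 5.** *Let $\omega$ be regular.*

(i) *$T=\{u\in E_F: g(\lambda,u)=0\ \forall\lambda\in L\}$. In particular,* (A4) *holds.*

(ii) *$y^{*\top}h(t,0)>0$ for every $t\in T\setminus\{0\}$.*

(iii) *$\mu_k\ge0$ if and only if $k\ge\kappa$. If $\mu_k=0$, some $w\in W\setminus\{0\}$ satisfies $g(\lambda,w)\le0$ for all $\lambda\in\Lambda_k$.*

**Proof.** (i) If $u\in T$, then $g(\lambda^*,u)=0$, so $u\in E_F$ by (R2). The linear function $g(\cdot,u)$ is nonpositive on the cone generated by $\Lambda$. It vanishes at $\lambda^*$, which by (R2) is interior to this cone in $L$. So it vanishes on $L$. The reverse inclusion is clear.

(ii) The Hessian of the Lagrangian is positive semidefinite on the tangent space of the active manifold, by minimality. By (R3) it is positive definite there. By (3), $(t,z(t))$ is a tangent vector, and the value of the Hessian on it is $2y^{*\top}h(t,0)$.

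(iii) By (ii),

$$\Psi(\lambda^*;\alpha,t,w)=\lambda_0^*\alpha+\lambda_0^*y^{*\top}h(t,0)+g(\lambda^*,w)\ge0,$$

and equality requires $\alpha=0$ and $t=0$. If $\lambda^*\in\operatorname{conv}\Lambda_k$, the maximum of $\Psi$ over $\Lambda_k$ is at least this quantity. So $\mu_k\ge0$, and the value zero can be attained only at a point $(0,0,w)$.

Conversely, let $\mu_k\ge0$. Since $K=T+W$, we have $\max_{\lambda\in\Lambda_k}g(\lambda,u)\ge0$ for all $u\in K$. The compact convex set $\{g(\lambda,\cdot):\lambda\in\operatorname{conv}\Lambda_k\}$ thus cannot be strictly separated from the dual cone of $K$. Hence some $\lambda\in\operatorname{conv}\Lambda_k$ has $g(\lambda,\cdot)\ge0$ on $K$. By (8), $\lambda=\lambda^*$. □

**Lemma 6.** *The regular data form an open semialgebraic set. On it, $F,I,J$ are locally constant, and $(q^*,x^*,y^*)$ follows the locally unique solution of* (7) *given by the implicit function theorem. The subspaces $L$ and $T$ have locally constant dimension and vary continuously.*

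**Proof.** The definition of regularity is first-order, so the set is semialgebraic. Let $\omega$ be regular and $\omega'\to\omega$. By (R3), system (7) has a locally unique solution for $\omega'$, which is a $C^1$ function of $\omega'$. Its part $(q,x)$ is feasible, so $\limsup v(\omega')\le v(\omega)$.

By Lemma 1(i) and (A3), minimizers for $\omega'$ exist and converge to $(q^*,x^*)$. Their Fritz John multipliers in $\Delta$ converge to $\lambda^*$, because any limit is a Fritz John multiplier for $\omega$. By (R2) and complementarity, these minimizers eventually have the same $F,I,J$. They therefore solve (7) and coincide with the local solution. The remaining conditions for regularity are open.

Finally, $L$ is defined by linear equations of constant rank. The space $T$ is the annihilator in $E_F$ of the image of the map $\lambda\mapsto g(\lambda,\cdot)$ on $L$. By (8), this map has constant rank $\dim L-1$. □

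**Lemma 7.** *Outside a semialgebraic null set, all data satisfying* (A1), (A2) *and $D(Q)<v$ are regular.*

**Proof.** We discard finitely many semialgebraic null sets.

First discard the data for which $b$ or $c$ has a zero entry, or $A$ has a constant column. If $x=0$ were optimal, we would have $b>0$ and hence $c\ge0$. Then $y=0$ would give $D(Q)=v$. So every minimizer has $J\ne\emptyset$ and $c_J\ne0$.

Next, for all $F,I,J$, discard the data for which $b_I$ is a critical value of the map in (R1). This set is null by Sard's and Fubini's theorems. Now (R1) holds at every minimizer.

For fixed unknowns, the left sides of (7) are affine and surjective as functions of $\omega$. Indeed, since $x\neq 0$ and $y\ne0$, the matrices $A_1,\dots,A_p$ control the third block, after which $b$ and $c$ control the first two. Hence the pairs (data, solution) form a semialgebraic $C^1$ manifold of dimension $\dim\mathcal D$. Discard the critical values of its projection onto $\mathcal D$. Now (R3) holds at every minimizer.

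The same argument gives a manifold of smaller dimension if we add one of the following requirements:

- $y_i=0$ for some $i\in I$;
- $x_j=0$ for some $j\in J$;
- the gradient in (7) is orthogonal to $E_{F'}$ for some face $F'\supsetneq F$.

Discard the projections of these manifolds. A failure of one of the three parts of (R2) would give a solution of the corresponding kind. For the second part, replace $J$ by $J\cup\{j\}$. For the third, let $F'$ be the face of $Q$ on which $g(\lambda^*,\cdot)$ is minimal. So (R2) holds at every minimizer.

Finally, discard the data near which $v$ is finite but at which it is not differentiable. By (R3), each minimizer continues to a feasible $C^1$ branch of solutions of (7). Its cost $f$ satisfies $f\ge v$ near $\omega$, with equality at $\omega$. By Lemma 1(i), $v$ is finite near $\omega$, and so it is differentiable there. Stationarity of the Lagrangian gives

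$$dv=df=x^\top dc-y^\top db+y^\top\Bigl(dA_0+\sum_lq_l\,dA_l\Bigr)x .$$

This linear form determines $x$ and $y$. As both are nonzero, it also determines $q$. Thus (A3) holds. □

It remains to exclude the borderline cases left open by Theorems 1–3.

**Lemma 8.** *The regular data for which some $\mu_k$ is zero, or for which $T=\{0\}$ and $\nu=0$, form a semialgebraic null set.*

**Proof.** The signs of $\mu_k$ and $\nu$ do not depend on the norms chosen and are described by first-order formulas. Let $Z$ be the set of regular data with $\mu_k<0$, or the set of those with $T=\{0\}$ and $\nu<0$. Since $\operatorname{cl}Z\setminus Z$ is null, it suffices to show that an arbitrarily small perturbation turns the value zero into a negative value.

Let $\omega$ be regular and $w\in W\setminus\{0\}$. For small $s>0$ replace $A$ by

$$A^s(q)=A(q)-s\,w^\top(q-q^*)\,\mathbf 1\mathbf 1^\top .$$

This leaves $A^*$ unchanged, and also $A'[t]$ for $t\in T$. It replaces $g$ by

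$$g^s(\lambda,u)=g(\lambda,u)-s\,(w^\top u)(\mathbf 1^\top y)(\mathbf 1^\top x^*).$$

The map $\lambda\mapsto g^s(\lambda,\cdot)$ sends $L$ into the space of linear forms on $E_F$ that vanish on $T$. For $s=0$ it is onto this space by Lemma 5(i), and its kernel is (8). So for small $s$ its kernel contains a vector $(1,y^s)$ with $y^s\to y^*$.

Then $(q^*,x^*,y^s)$ solves the perturbed system (7). By Lemma 6, the perturbed data are regular and have the same minimizer. Hence $L$ and $\Lambda$ are unchanged. The new critical subspace contains $T$ and has the same dimension, so $T$, $H$ and $\Lambda_k$ are unchanged too.

Since $c_J\ne0$, we have $\mathbf 1^\top y>0$ on $\Lambda$. If $\mu_k=0$, take $w$ from Lemma 5(iii). Then $g^s(\lambda,w)<0$ on $\Lambda_k$, so $\mu_k$ becomes negative. If $\nu=0$, let $w$ attain the minimum defining $\nu$. Here $J'=J$, and each $(A'[w]^\top y)_j$ decreases by $s\,(w^\top w)(\mathbf 1^\top y)$. So $\nu$ becomes negative. □

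We can now prove the main result.

**Theorem 4.** *Fix a full-dimensional polytope $Q$ and a semialgebraic $C^2$ matrix function $\bar A$. There is a closed semialgebraic set $\mathcal E\subset\mathcal D$ of measure zero with the following property. Suppose that $\omega\notin\mathcal E$, that* (PL) *is feasible and satisfies* (A2), *and that $D(Q)<v$. Then $\omega$ is regular, the integer $\kappa$ in* (9) *is at most $\min\{p,m-1,n-1\}$, and the following hold as $\varepsilon\to0$.*

(i) *If $\kappa\ge1$, then $N(\varepsilon)=\Theta(\varepsilon^{-\kappa/2})$.*

(ii) *If $\kappa=0$, then $N(\varepsilon)=O(\log(1/\varepsilon))$.*

(iii) *In the bilinear case $\bar A=0$, we have $\kappa=0$ if and only if $T=\{0\}$. In that event, either $\nu>0$ and a finite partition has gap zero, or $\nu<0$ and $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*All the upper bounds are attained by tree partitions.*

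**Proof.** Let $\mathcal E$ be the closure of the union of the null sets in Lemmas 7 and 8. It is again semialgebraic and null. The bound on $\kappa$ follows from (4). By Lemmas 5(iii) and 8, $\mu_\kappa>0$, and $\mu_{\kappa-1}<0$ if $\kappa\ge1$. Theorems 1 and 2 now give (i) and (ii).

The set $\Lambda_0$ is convex, so $\kappa=0$ means that $H(\lambda^*)=0$. This certainly holds if $T=\{0\}$. In the bilinear case $A''=0$, and

$$\lambda^*_0\,y^{*\top}h(t,0)=z_J(t)^\top H(\lambda^*)t .$$

By Lemma 5(ii), $H(\lambda^*)$ is then injective, so $\kappa=0$ forces $T=\{0\}$. Lemma 8 gives $\nu\ne0$, and Theorem 3 completes the proof. □

In case (i), the smallest gap obtainable with $N$ cells is of order $N^{-2/\kappa}$. If a regular bilinear problem has $|I|=|J|$, then $\Lambda=\{\lambda^*\}$, and $\kappa$ is simply the dimension of the face $F$.

**Example 2.** Consider $\min\{\sum_jx_j: a_j(q)x_j\ge1,\ x\ge0,\ q\in Q\}$, where the $a_j$ are affine and positive on $Q$. For fixed $q$ the optimal value is $\sum_j1/a_j(q)$. In both cases below the data are regular, $q^*=0$ and $x^*=y^*=\mathbf 1$.

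(a) Let $Q=[-\frac1{2p},\frac1{2p}]^p$ and $a(q)=(1+q_1,\dots,1+q_p,1-\sum_l q_l)$. Then $\kappa=p=m-1=n-1$. Since $W=\{0\}$, Lemma 5(iii) gives $\mu_p>0$. Hence $N(\varepsilon)=\Theta(\varepsilon^{-p/2})$.

(b) Let $Q=[0,\frac14]$ and $a(q)=(1-2q,1+q)$. Then $A'[1]^\top y^*=(2,-1)$, so $T=\{0\}$ and $\nu<0$. Hence $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.

By Lemma 6, both behaviors persist under all small changes of the data.

**Example 3.** The exceptional set cannot be omitted. Minimize $x_1+x_2$ subject to $(1+q)x_1-qx_2\ge1$, $x_2\ge1$, $x\ge0$ and $q\in[0,1]$. Every $q$ is optimal, and $v=2$. The two reduced costs of a dual vector $y$ add up to $2-y_1-y_2$. So on a cell with $D>2-\varepsilon$, one value $y_1$ satisfies $0\le1-(1+q)y_1<\varepsilon$ throughout. The cell has diameter $O(\varepsilon)$. Thus $N(\varepsilon)=\Omega(1/\varepsilon)$, although $p=1$.

## 6. Application — the cost of rectangular branching

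For a regular bilinear problem the KKT multiplier has rank $\dim T$. Formula (9) can nevertheless give a much smaller value, because the cells may be certified by dual solutions far from the KKT multiplier. We show that this happens on open sets of data, and that rectangular cells may be unable to benefit.

**Theorem 5.** *Let $d\ge1$, $p=d^2+d$, $m=p+1$, $n=d+1$ and $Q=[-1,1]^p$. There is a nonempty open set of bilinear data satisfying* (A1) *and* (A2) *for which $N(\varepsilon)=\Theta(\varepsilon^{-1/2})$, while every partition into axis-parallel boxes with gap smaller than $\varepsilon$ has $\Omega(\varepsilon^{-d/2})$ cells.*

**Proof.** *The instance.* Write $q=(\tau,V)\in\mathbb R^d\times\mathbb R^{d\times d}$ and $x=(x_0,\xi)\in\mathbb R\times\mathbb R^d$. Put $M=V-\operatorname{diag}\tau$ and $\zeta=\xi-x_0\mathbf 1$. Matrix norms and inner products below are entrywise. Let $(a_i,Y_i)$, $i=1,\dots,m$, be the vertices of a simplex in $\mathbb R^d\times\mathbb R^{d\times d}$ whose interior contains all $(a,Y)$ with $\|a\|_1,\|Y\|_1\le d+1$. Minimize $x_0$ over $x\ge0$ and $q\in Q$, subject to

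$$x_0\ge1+x_0\operatorname{tr}M+a_i^\top(\zeta-x_0\tau)+\langle Y_i,\ x_0M-\tau\zeta^\top\rangle,\qquad i=1,\dots,m.\tag{10}$$

A small multiple of the barycentric coordinates of $(\mathbf 1,0)$ satisfies (A2).

Inequality (10) extends from the vertices to the whole simplex. Moreover $\|\tau\|_1\le d$ and

$$x_0\operatorname{tr}M=x_0\|\tau\|_2^2+\tau^\top(\zeta-x_0\tau)+\operatorname{tr}(x_0M-\tau\zeta^\top).$$

Every feasible point therefore satisfies

$$x_0\ge1+x_0\|\tau\|_2^2+\|\zeta-x_0\tau\|_\infty+\|x_0M-\tau\zeta^\top\|_\infty .$$

So the unique minimizer is $q^*=0$, $x^*=\mathbf 1$. Here $F=Q$, and $I$ and $J$ contain all indices.

*Regularity.* Put $(a,Y)=\sum_iy_i(a_i,Y_i)$. The map $y\mapsto(\mathbf 1^\top y,a,Y)$ is a linear bijection, and $L$ is given by $\mathbf 1^\top y=\lambda_0$ and $a=0$. For $\lambda\in L$,

$$x^\top r(q,\lambda)=x_0\langle\lambda_0\mathrm{Id}+Y,M\rangle-\tau^\top Y\zeta .\tag{11}$$

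Hence $g(\lambda,(\tau,V))=\langle\lambda_0\mathrm{Id}+Y,M\rangle$, and (R1) follows. The KKT multiplier corresponds to the interior point $(0,-\mathrm{Id})$ of the simplex, which gives (R2). The active manifold is parametrized by $\tau$, and on it $x_0=1/(1-\|\tau\|_2^2)$, which gives (R3). By (11), no column of $A$ is constant. So the data are regular, and $T=\{M=0\}$ has dimension $d$.

*The rank.* By (11), $\lambda\mapsto H(\lambda)$ is an affine bijection from $\{\lambda\in L:\lambda_0=1\}$ onto the space of linear maps $T\to(x^*)^\perp$. In suitable bases, $H(\lambda)$ has the matrix $Y^\top$. The rank-one matrices $\pm(d+1)e_ie_j^\top$ come from multipliers with $y>0$. The matrix $-\mathrm{Id}$ of the KKT multiplier lies in the interior of their convex hull.

By Lemma 6, these three properties persist for nearby data, with bases that vary continuously. Thus $\kappa\le1$ on a neighborhood of the instance.

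*Boxes.* On $\Lambda$ we have $\lambda_0=\frac12$. The derivative of (11) with respect to $\tau_l$ is $-(\lambda_0+Y_{ll})x_0-(Y\zeta)_l$. This is a nonzero linear form in $x$, whether or not the $l$th row of $Y$ vanishes. So $A_l^\top y\ne0$ for all $\lambda\in\Lambda$ and $l\le d$. Also, $T$ projects bijectively onto the first $d$ coordinates. Both facts persist for nearby data, by compactness and Lemma 6.

Fix such data and let $\varepsilon=\rho^2$. Suppose that a box with $\varepsilon$-certificate $\lambda$ contains $q=q^*+\rho t$ and $q'=q^*+\rho t'$, where $t$ and $t'$ lie in the unit ball of $T$. Exchanging the $l$th coordinates of $q$ and $q'$ gives two more points of the box. Therefore

$$-r(q,\lambda)\le(q'_l-q_l)A_l^\top y\le r(q',\lambda).$$

By Lemma 4, both bounds are $O(\rho^2)$, and $\|A_l^\top y\|$ is bounded away from zero for $l\le d$ and small $\rho$. Hence $|t-t'|=O(\rho)$. Covering the unit ball of $T$ takes $\Omega(\rho^{-d})$ boxes.

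In particular $D(Q)<v$, since $Q$ is itself a box. Remove the closed null set $\mathcal E$ from the neighborhood. For the remaining data, $T\ne\{0\}$ and Theorem 4(iii) give $\kappa=1$. Theorem 4(i) then gives $N(\varepsilon)=\Theta(\varepsilon^{-1/2})$. □

## References

[1] A. Ben-Tal, G. Eiger and V. Gershovitz, "Global minimization by reducing the duality gap," *Mathematical Programming* 63 (1994) 193–212.

[2] A. Ben-Tal and J. Zowe, "A unified theory of first and second order conditions for extremum problems in topological vector spaces," *Mathematical Programming Study* 19 (1982) 39–76.

[3] D. Bertsimas and C. Caramanis, "Finite adaptability in multistage linear optimization," *IEEE Transactions on Automatic Control* 55 (2010) 2751–2766.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[5] K. Du and R.B. Kearfott, "The cluster problem in multivariate global optimization," *Journal of Global Optimization* 5 (1994) 253–265.

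[6] M. Dür and R. Horst, "Lagrange duality and partitioning techniques in nonconvex global optimization," *Journal of Optimization Theory and Applications* 95 (1997) 347–369.

[7] A.J. Goldman and A.W. Tucker, "Theory of linear programming," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956) 53–97.

[8] R. Kannan and P.I. Barton, "The cluster problem in constrained global optimization," *Journal of Global Optimization* 69 (2017) 629–676.

[9] R. Kannan and P.I. Barton, "Convergence-order analysis of branch-and-bound algorithms for constrained problems," *Journal of Global Optimization* 71 (2018) 753–813.

[10] S. Kedad-Sidhoum, A. Medvedev and F. Meunier, "Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability," arXiv:2305.05399 (2023).

[11] H. Konno, P.T. Thach and H. Tuy, *Optimization on Low Rank Nonconvex Structures* (Kluwer, Dordrecht, 1997).

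[12] Z. Rezaei, N. Wei and E. Han, "Scalable finite adaptability via polyhedral partition and learning," arXiv:2606.06927 (2026).

[13] J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research* 4 (1979) 425–430.

[14] N.V. Thoai, "Convergence of duality bound method in partly convex programming," *Journal of Global Optimization* 22 (2002) 263–270.

[15] H. Tuy, "On solving nonconvex optimization problems by reducing the duality gap," *Journal of Global Optimization* 32 (2005) 349–365.
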